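\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\title{From Local to Global Individual Fairness\\ for Log-Concave Populations and Arbitrary Output Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local individual fairness bounds the average, over a population, of the local Lipschitz constant of a model. It was introduced to describe what graph Laplacian post-processing enforces. We show that it implies the original Lipschitz condition for most of the population, with only a polylogarithmic loss in the dimension. Suppose that the population is log-concave on $\R^d$, the fair metric is a Mahalanobis distance, and the model is locally Lipschitz with values in an arbitrary metric space. If the model is locally fair with constant $L$, then it is Lipschitz on a set of probability at least $1-\epsilon$, with constant $O(L\epsilon^{-1}\log^5(d+\log(4/\epsilon)))$. This is optimal up to the logarithmic factor. To our knowledge, earlier bounds for general outputs lose a power of $d$. The proof joins prescribed pairs of individuals by short random curves that remain typical for the population. The curves are built by stochastic localization.
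\end{abstract}

\section{Introduction}

Individual fairness (IF) asks that an ML model give similar outputs to similar people. Dwork et al.~\cite{dwork} formalize this as Lipschitz continuity with respect to a fair metric. The condition concerns every pair of individuals, so it is costly to enforce and hard to verify.

Petersen, Mukherjee, Sun and Yurochkin~\cite{petersen} propose a cheaper intervention, which smooths the outputs with a graph Laplacian. They relate it to a relaxation called \emph{local IF}: the local Lipschitz constant of the model must be small on average. This leaves open what the relaxation guarantees. Local IF compares each person only with infinitesimal perturbations of that person, whereas a complaint of unfairness compares two people at a positive distance. Could a locally fair model leave most of the population with such a complaint?

The answer must be quantitative, because the inputs are often embeddings with hundreds of coordinates. It must also cover rich outputs: class probabilities in total variation, logits, representations, or distributions over text. Classical arguments cover all output metrics, but their constants grow at least polynomially with the input dimension. Dimension-free arguments cover real outputs, and vector outputs whose Jacobian is small in Frobenius norm. Local IF controls only the operator norm.

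In this paper, we obtain a polylogarithmic bound for all output metrics. Our contributions are as follows.

\begin{enumerate}
\item We construct short random curves between (slightly perturbed) matched pairs of nearby points, whose law at every time is controlled by a given strongly log-concave population (Theorem~\ref{thm:interp}).
\item For a log-concave population, a Mahalanobis fair metric and a locally Lipschitz model, we prove that local IF implies IF outside an $\epsilon$ fraction of the population. The constant grows by $1/\epsilon$ times a polylogarithmic factor (Theorem~\ref{thm:main}). The output space does not enter the bound, and the factor $1/\epsilon$ is necessary.
\item Under the same assumptions, we deduce that a locally fair model with Euclidean or sup-norm outputs can be made fair everywhere, with the same constant, by changing an $\epsilon$ fraction of its predictions (Corollary~\ref{cor:post}).
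\end{enumerate}

\section{Problem Formulation}

Let $P$ be the distribution of individuals on $\cX\subseteq\R^d$, let $d_\cX$ be the fair metric, and let $h:\cX\to\cY$ be a model with values in a metric space $(\cY,d_\cY)$. Its local Lipschitz constant is
\[
\lip h(x)=\limsup_{x'\to x}\frac{d_\cY(h(x),h(x'))}{d_\cX(x,x')}.
\]

\begin{definition}[Local IF]
Let $q\ge1$. The model is \emph{locally fair of order $q$} with constant $L$ if $\E_P[(\lip h)^q]\le L^q$.
\end{definition}

The case $q=1$ is the definition in~\cite{petersen}, and it is the weakest of these conditions.

\begin{definition}[IF with exceptions]
The model is \emph{$(\lambda,\epsilon)$-fair} if there is a Borel set $S$ with $P(S)\ge1-\epsilon$ such that
\begin{equation}\label{eq:if}
d_\cY(h(x),h(x'))\le\lambda\,d_\cX(x,x')\qquad\text{for all }x,x'\in S.
\end{equation}
\end{definition}

A member of $S$ may choose any other member of $S$ as a comparator. Approximate metric-fairness~\cite{ry} instead compares two independent draws from $P$, which are usually far apart in high dimension. Distributional IF~\cite{sensei} considers perturbations within a fixed transport budget. Condition~\eqref{eq:if} applies at all distances at once.

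\subsection{Prior Work on Lipschitz Approximation}

In analysis, the passage from an integral bound on the gradient to~\eqref{eq:if} is called Lusin--Lipschitz approximation~\cite{liu,af,hajlasz}. It holds for maps into metric spaces~\cite{hkst}. These proofs use doubling and maximal functions, and their constants depend on $d$.

The closest work is by Ambrosio, Bru\`e and Trevisan~\cite{abt}. They use heat semigroups to obtain dimension-free versions on Gaussian and $\mathrm{RCD}$ spaces, for exponents above one. Shaposhnikov~\cite{shap} treats Gaussian measures and gradients in $L\log L$. A related lemma for real functions is used in learning theory~\cite{lmv}. For real outputs and their exponents, these results are stronger than ours. They extend to Hilbert-valued maps through the Frobenius norm of the Jacobian. With $k$ outputs, that norm can be $\sqrt{\min(d,k)}$ times $\lip h$, as it is for an orthogonal projection. We know of no earlier bound in terms of $\lip h$ that is subpolynomial in $d$, even for Euclidean outputs of unrestricted dimension.

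\section{Population-Preserving Interpolation}\label{sec:interp}

Throughout, $|\cdot|$ is the Euclidean norm, $\|Z\|_p=(\E|Z|^p)^{1/p}$, and $C$ denotes absolute constants that may change from line to line.

If $h$ is far from fair, then a large part of the population can be matched into pairs that violate~\eqref{eq:if}. We want to integrate $\lip h$ along curves joining these pairs. The curves must be short, and they must not crowd into a set of small probability, where $\lip h$ may be huge. Straight segments do crowd: if the points of a ball are matched to their reflections, every segment passes through the center. Gaussian noise spreads the segments out. However, it needs a standard deviation comparable to the pair distance in every coordinate, which lengthens the curves by a factor $\sqrt d$.

We avoid this loss by working with noisy observations. For a compactly supported probability measure $\nu$ on $\R^d$, define the probability measure
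\[
\nu_{t,\theta}(dy)\ \propto\ e^{\langle\theta,y\rangle-t|y|^2/2}\,\nu(dy),\qquad t\ge0,\ \theta\in\R^d,
\]
and let $b_\nu(t,\theta)$ be its mean. The Jacobian of $b_\nu$ in $\theta$ is its covariance. Let $M\sim\nu$, let $B$ be an independent standard Brownian motion, and put $\theta_t=tM+B_t$. We use two standard facts from filtering~\cite{ls,eam}. First, $\nu_{t,\theta_t}$ is the law of $M$ given $(\theta_u)_{u\le t}$. Second, the \emph{innovation process}
\[
\theta_t-\int_0^t b_\nu(u,\theta_u)\,du
\]
is a Brownian motion in the filtration of $\theta$.

Our construction observes a point on a straight segment, extracts the innovation process, and uses it to drive the observation process of the population. The result has the correct law however crowded the segments are. The main work is to bound its speed.

A density $e^{-\psi}$ is \emph{$t$-strongly log-concave} if $\psi(y)-t|y|^2/2$ is convex, with the value $+\infty$ allowed. Its covariance is then at most $\Id/t$~\cite{bl}.

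\begin{theorem}\label{thm:interp}
There is an absolute constant $C_1\ge1$ with the following property. Let $T\ge\max(d,3)$, and let $\mu$ be a compactly supported, $1$-strongly log-concave probability measure on $\R^d$. Let $\pi$ be a symmetric measure on $\R^d\times\R^d$ with mass $m>0$ and marginal $\alpha\le\mu/2$. Suppose that $\pi$ is concentrated on pairs with $|x-y|\le1$ that lie in one ball of radius $\sqrt T$. Let $(X,Y)\sim\pi/m$, $U\sim\mu$ and a Brownian motion $B$ be independent. Then there is a $C^1$ curve $(\Theta_s)_{s\in[0,1]}$, determined by $(X,Y,B)$, such that:
\begin{enumerate}
\item $\Theta_0=TX+B_T$ and $\Theta_1=TY+B_T$;
\item $m\Law(\Theta_s)\le\Law(TU+B_T)$ for every $s$;
\item $\|\partial_s\Theta_s\|_p\le C_1T\log^4T$ for every $s$, where $p=\log(100T)$.
\end{enumerate}
\end{theorem}

The curve $\Theta_s/T$ starts and ends within about $\sqrt{d/T}$ of $X$ and $Y$, and its speed is $O(\log^4T)$. We will take $T$ polynomial in $d$. The proof is in Appendix~\ref{app:interp}. Its key estimate is that the time integral of the posterior covariance has polylogarithmic operator norm for \emph{every} prior on the ball. This generality is needed because the points of the segments need not have a log-concave law.

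\subsection{Prior Work on Stochastic Localization}

The process $\nu_{t,\theta_t}$ is Eldan's stochastic localization~\cite{eldan}, in the form described in~\cite{eam}. Driving two localizations with one Brownian motion is an established idea~\cite{eldan,emz,kl}. Mikulincer and Shenfeld~\cite{ms} show that, for suitable log-concave targets, the output depends on the driving noise in a Lipschitz way. We apply these ideas to the innovations of a varying, arbitrary prior. The resulting curves resemble the generalized incompressible flows of Brenier~\cite{brenier} and Shnirelman~\cite{shn}, which also join prescribed pairs while preserving a measure.

\section{Local IF and Global IF}

We first state the assumptions.

\begin{assumption}[Fair metric]\label{a:metric}
$d_\cX(x,x')^2=(x-x')^\top\Sigma(x-x')$ for a positive definite matrix $\Sigma$.
\end{assumption}

\begin{assumption}[Population]\label{a:pop}
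$\cX$ is open and convex, and $P$ has a density $e^{-\psi}$ with $\psi:\cX\to\R$ convex.
\end{assumption}

\begin{assumption}[Model]\label{a:model}
$h$ is locally Lipschitz. No bound on its Lipschitz constants is required, and $(\cY,d_\cY)$ is any metric space.
\end{assumption}

\paragraph{Discussion of the assumptions.}
Assumption~\ref{a:metric} is the setting of the theory in~\cite{petersen}. Assumption~\ref{a:pop} includes nondegenerate Gaussians and uniform distributions on convex bodies, with no condition on their covariance. It cannot simply be dropped: a model can change steeply across a low-density gap between two clusters and still have arbitrarily small $L$. Assumption~\ref{a:model} excludes step functions, which have $\lip h=0$ almost everywhere.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:metric}--\ref{a:model} hold and that $h$ is locally fair of order $q\ge1$ with constant $L>0$. Let $\epsilon\in(0,1)$ and $D=2d+2\log(4/\epsilon)$. Then $h$ is $(\lambda,\epsilon)$-fair with
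\[
\lambda=C\,\frac{L}{\epsilon^{1/q}}\,(\log D)^{4+1/q},
\]
where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Only the logarithmic factor and the constant could be improved, as the next example shows.

\begin{example}
Let $P$ be uniform on $(0,1)^d$, $\Sigma=\Id$, $\epsilon\le1/6$, and $h(x)=\min\{1,(x_1-\frac12)_+/\epsilon\}$. This model is locally fair of order $q$ with $L=\epsilon^{1/q-1}$. The slab $\{\frac12-2\epsilon<x_1<\frac12\}$ and its translate by $3\epsilon e_1$ are disjoint, and each has probability $2\epsilon$. So any $S$ with $P(S)\ge1-\epsilon$ contains a point of the slab together with its translate. The outputs at these two points are $0$ and $1$. Hence~\eqref{eq:if} forces $\lambda\ge1/(3\epsilon)=L\epsilon^{-1/q}/3$.
\end{example}

\subsection{Consequences for Post-processing}

\begin{corollary}\label{cor:post}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $\lambda$ be as given there.
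\begin{enumerate}
\item If $\cY$ is a closed convex subset of a Hilbert space, or $\R^k$ with the sup norm, then there is a $\lambda$-Lipschitz $f:\cX\to\cY$ with $P(f\ne h)\le\epsilon$.
\item For any $\cY$, draw $n$ individuals from $P$. While two unflagged individuals violate the inequality in~\eqref{eq:if}, flag both. The unflagged individuals then satisfy IF with constant $\lambda$, and the expected number flagged is at most $2\epsilon n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part 1, extend $h|_S$ by Kirszbraun's theorem and project onto $\cY$. For the sup norm, apply McShane's extension to each coordinate. For Part 2, the flagged pairs are disjoint, and each contains an individual outside $S$.
\end{proof}

Given $\lambda$, the procedure in Part 2 uses only the outputs and the fair metric, as in the post-processing setting of~\cite{petersen}.

\subsection{Extension to Bounded Density Ratios}

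Suppose that $aP_0\le P\le bP_0$, where $P_0$ satisfies Assumption~\ref{a:pop} and $0<a\le b$. Applying Theorem~\ref{thm:main} to $P_0$ shows that $h$ is $(\lambda,\epsilon)$-fair under $P$, where $\lambda$ is computed from $La^{-1/q}$ and $\epsilon/b$. On a bounded convex domain, this covers the densities bounded above and below that are assumed in~\cite{petersen}.

\section{Summary and Discussion}

For log-concave populations, Mahalanobis fair metrics and locally Lipschitz models, local IF implies the Lipschitz condition on most of the population. The loss in the dimension is polylogarithmic for every output metric. We have not optimized the exponent, and we do not know whether the logarithmic factor can be removed.

Two limitations matter in practice. First, the theorem bounds the size of the exceptional set but does not say who belongs to it. A group of probability below $\epsilon$ could lie entirely inside it. Second, the result depends on the shape of the population. If the population consists of well-separated log-concave clusters, the theorem applies within each cluster, and comparisons across clusters need a separate check.

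\appendix
\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

We use two published inequalities.

\emph{Garsia's lemma}~\cite[Ch.~VI]{dm}. Let $\Lambda$ be a continuous, adapted, increasing process with $\Lambda_0=0$. If $\E[\Lambda_t-\Lambda_\tau\mid\cF_\tau]\le\E[\xi\mid\cF_\tau]$ for all stopping times $\tau\le t$, then $\|\Lambda_t\|_r\le r\|\xi\|_r$ for all $r\ge1$.

\emph{The matrix Laplace transform bound}~\cite{tropp}. If $Y_1,\dots,Y_N$ are bounded symmetric $d\times d$ matrices adapted to a filtration $(\cG_i)$, then
\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(\sum_i\big(Y_i-\log\E[e^{Y_i}\mid\cG_{i-1}]\big)\Big)\le d.
\end{equation}

The following lemma will control the integrated posterior covariance.

\begin{lemma}\label{lem:matrix}
Let $T\ge\max(d,3)$ and $p=\log(100T)$. Let $(\Gamma_u)_{u\in[0,T]}$ be a continuous process of $d\times d$ matrices, adapted to $(\cF_u)$ with $\cF_0$ trivial. Suppose that $0\preceq\Gamma_u\preceq T\,\Id$ and
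\begin{equation}\label{eq:lag}
\E[\Gamma_{u'}\mid\cF_u]\preceq\frac{\Id}{u'-u}\qquad(0\le u<u'\le T).
\end{equation}
Then $A=\int_0^T\Gamma_u\,du$ satisfies $\big\|\,\|A\|_\op\big\|_p\le C\log^3T$.
\end{lemma}

\begin{proof}
Let $n=2+\lceil2\log_2T\rceil$, and set $\cF_u=\cF_0$ for $u<0$. Let $\mathcal D_k$ be the partition of $[0,T]$ into $2^k$ equal intervals. For an interval $I$ with left endpoint $a_I$, write $A_I=\int_I\Gamma_u\,du$. Define
\[
S_k=\sum_{I\in\mathcal D_k}\E[A_I\mid\cF_{a_I-|I|}]\quad(0\le k\le n-2),\qquad
S_{n-1}=\sum_{I\in\mathcal D_{n-2}}\E[A_I\mid\cF_{a_I}],\qquad S_n=A.
\]
We claim that for each $k<n$ there are a filtration $(\cG_i)$ and adapted matrices $Y_i\succeq0$ with
\[
S_{k+1}=\sum_iY_i,\qquad S_k=\sum_i\E[Y_i\mid\cG_{i-1}],
\]
where each $Y_i$ is either deterministic or at most $2\,\Id$.

For $k\le n-3$, put $\delta=2^{-k}T$ and $\cG_i=\cF_{(i-1)\delta}$. Let $Y_i$ be the sum of the two terms of $S_{k+1}$ that come from the halves of $I_i=[(i-1)\delta,i\delta]$. The tower property gives the formula for $S_k$. The matrix $Y_1$ is deterministic. For $i\ge2$, each of the two terms is at most $(\log2)\Id$ by~\eqref{eq:lag}.

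For the last two values of $k$, use the intervals $I_i$ of length $\delta=2^{-(n-2)}T\le1/T$, so that $A_{I_i}\preceq\Id$. For $k=n-2$, take $\cG_i=\cF_{(i-1)\delta}$ and $Y_i=\E[A_{I_i}\mid\cG_i]$. For $k=n-1$, take $\cG_i=\cF_{i\delta}$ and $Y_i=A_{I_i}$. This proves the claim.

Let $\beta=1/(2n)$. On $[0,2]$ we have $e^{\beta y}\le1+\beta(1+1/n)y$. Since the logarithm is operator monotone,
\[
\log\E[e^{\beta Y_i}\mid\cG_{i-1}]\preceq\beta(1+1/n)\,\E[Y_i\mid\cG_{i-1}].
\]
This also holds when $Y_i$ is deterministic. By~\eqref{eq:tropp} and Markov's inequality,
\[
S_{k+1}\preceq(1+1/n)S_k+2nz\,\Id
\]
except with probability $de^{-z}$. Moreover, $\|S_0\|_\op\le\int_0^T\min(T,1/u)\,du=1+2\log T\le n$. Iterating over $k$ gives
\[
\Pr\big(\|A\|_\op>e(n+2n^2z)\big)\le nd\,e^{-z}\qquad(z>0).
\]
Since $n$, $p$ and $\log(nd)$ are all $O(\log T)$, the moment bound follows.
\end{proof}

We now prove the theorem in four steps.

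\paragraph{Step 1: Construction.}
Complete $\pi$ to a probability measure $\tilde\pi$ by placing $\mu-\alpha$ on the diagonal. In this step only, draw $(X,Y)$ from $\tilde\pi$, and call the pair \emph{active} if it comes from the component $\pi$. Put
\[
v=Y-X,\qquad M_s=X+sv,\qquad \nu^s=\Law(M_s),\qquad \theta^s_t=tM_s+B_t.
\]
The innovation process
\[
\tilde B^s_t=\theta^s_t-\int_0^tb_{\nu^s}(u,\theta^s_u)\,du
\]
is a Brownian motion for each $s$. Let $\Theta^s_t$ solve
\begin{equation}\label{eq:sde}
\Theta^s_t=\tilde B^s_t+\int_0^tb_\mu(u,\Theta^s_u)\,du,
\end{equation}
and set $\Theta_s=\Theta^s_T$. The measure $\mu_{u,\theta}$ is $(1+u)$-strongly log-concave, so $b_\mu(u,\cdot)$ is $(1+u)^{-1}$-Lipschitz. Thus~\eqref{eq:sde} has a unique solution for every continuous driving path. The drifts are smooth in $(s,u,\theta)$, so the solution is $C^1$ in $s$.

The process $tU+B_t$ solves the same equation, driven by its own innovation process. Hence $\Theta_s$ has the law of $TU+B_T$. Conditioning on the active event, which has probability $m$, gives Part 2. For $s\in\{0,1\}$ we have $\nu^s=\mu$, so $\theta^s$ solves~\eqref{eq:sde}. This gives Part 1.

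\emph{From now on we fix $s$ and condition on the pair being active.} Thus $(X,Y)\sim\pi/m$, as in the statement.

\paragraph{Step 2: Differentiating the innovation process.}
Define
\[
Z^0(u,\theta)=\int e^{\langle\theta,y\rangle-u|y|^2/2}\,(\mu-\alpha)(dy),\qquad
Z^1(s,u,\theta)=\int e^{\langle\theta,M_s\rangle-u|M_s|^2/2}\,d\pi.
\]
With $\nabla$ the gradient in $\theta$, put
\[
b^i=\nabla\log Z^i,\qquad \Gamma^i=\nabla^2\log Z^i,\qquad g=b^1-b^0,\qquad
\omega=\frac{Z^1}{Z^0+Z^1},\qquad \sigma=\partial_s\log Z^1.
\]
Then $b_{\nu^s}=(1-\omega)b^0+\omega b^1$. Evaluate these quantities at $(u,\theta^s_u)$. Since $\partial_s\theta^s_u=uv$, the derivative $\zeta_t=\partial_s\tilde B^s_t$ is
\begin{equation}\label{eq:zeta}
\zeta_t=tv-\int_0^t\Big[(1-\omega)u\Gamma^0v+\omega u\Gamma^1v+\omega\nabla\sigma
+\omega(1-\omega)\big(u\langle g,v\rangle+\sigma\big)g\Big]du.
\end{equation}
Because $\mu/2\le\mu-\alpha\le\mu$, the normalized tilt of $\mu-\alpha$ is at most $2\mu_{u,\theta}$. Hence $\Gamma^0\preceq2\,\Id/(1+u)$. Let
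\[
A=\int_0^T\Gamma^1\,du,\qquad \Lambda_t=\int_0^t\omega(1-\omega)|g|^2\,du.
\]
We have $0\preceq\int_0^t\omega u\Gamma^1du\preceq tA$ and $|v|\le1$. Thus~\eqref{eq:zeta} and Cauchy--Schwarz give
\begin{equation}\label{eq:zetabound}
|\zeta_t|\le t\big(3+\|A\|_\op+\Lambda_t\big)+\int_0^t|\nabla\sigma|\,du
+\Big(\Lambda_t\int_0^t\sigma^2du\Big)^{1/2}.
\end{equation}

\paragraph{Step 3: Bounding the terms.}
Let $\cF_u$ be generated by $(\theta^s_{u'})_{u'\le u}$. Under the active law, $b^1$ and $\Gamma^1$ are the mean and covariance of $M_s$ given $\cF_u$. Also, $\hat B_u=\theta^s_u-\int_0^ub^1$ is an $(\cF_u)$-Brownian motion.

\emph{The term $A$.} The point $M_s$ lies in a ball of radius $\sqrt T$, so $\Gamma^1\preceq T\,\Id$. For $u<u'$, the estimator $(\theta^s_{u'}-\theta^s_u)/(u'-u)$ of $M_s$ is $\cF_{u'}$-measurable. Its error is $(B_{u'}-B_u)/(u'-u)$, which is independent of $\cF_u$ and has covariance $\Id/(u'-u)$. The posterior mean minimizes the conditional squared error in every direction, so~\eqref{eq:lag} holds. Lemma~\ref{lem:matrix} gives $\|\,\|A\|_\op\|_p\le C\log^3T$.

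\emph{The term $\Lambda$.} Both $Z^i$ satisfy $\partial_uZ^i+\frac12\Delta Z^i=0$. By It\^o's formula, $\ell=\log(Z^1/Z^0)$ satisfies
\[
d\ell=\langle g,d\hat B\rangle+\tfrac12|g|^2du.
\]
We have $\omega(1-\omega)=\kappa(\ell)$, where $\kappa(z)=e^z/(1+e^z)^2$ is the logistic density. Let $\varphi$ be the distribution function with density $\varphi'(z)=\int_{-\infty}^ze^{y-z}\kappa(y)\,dy$. Then $0\le\varphi\le1$ and $\varphi'+\varphi''=\kappa$. Since $g$ and $\varphi'$ are bounded, $\varphi(\ell_u)-\Lambda_u/2$ is a martingale. Hence $\E[\Lambda_t-\Lambda_\tau\mid\cF_\tau]\le2$, and Garsia's lemma gives $\|\Lambda_t\|_p\le2p$.

\emph{The terms with $\sigma$.} Differentiating $Z^1$ shows that
\[
\sigma_u=\E[\langle v,\theta^s_u-uM_s\rangle\mid\cF_u]=\E[\langle v,B_u\rangle\mid\cF_u].
\]
So $\sigma$ is an $(\cF_u)$-martingale with $\sigma_0=0$, and $\|\sigma_u\|_r\le\sqrt{ru}$ for $r\ge2$. Its quadratic variation is $\int_0^t|\nabla\sigma|^2du$. Garsia's lemma with $\xi=\sigma_t^2$ bounds the $L^{p/2}$ norm of this integral by $p^2t/2$. Cauchy--Schwarz and Minkowski's inequality then give
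\[
\Big\|\int_0^t|\nabla\sigma|\,du\Big\|_p\le pt,\qquad
\Big\|\Big(\Lambda_t\int_0^t\sigma^2du\Big)^{1/2}\Big\|_p\le\Big(2p\int_0^t2pu\,du\Big)^{1/2}\le2pt.
\]

Inserting these bounds in~\eqref{eq:zetabound} yields $\|\zeta_t\|_p\le Ct\log^3T$ for all $t\le T$.

\paragraph{Step 4: Conclusion.}
Let $\eta_t=\partial_s\Theta^s_t$. Differentiating~\eqref{eq:sde} gives $|\eta_t|\le|\zeta_t|+\int_0^t|\eta_u|(1+u)^{-1}du$. By Gr\"onwall's inequality,
\[
|\eta_T|\le|\zeta_T|+(1+T)\int_0^T\frac{|\zeta_u|}{(1+u)^2}\,du.
\]
Taking $L^p$ norms gives $\|\eta_T\|_p\le CT\log^4T$, which is Part 3. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

After the change of variables $x\mapsto\Sigma^{1/2}x$, the fair metric is Euclidean and $P$ is still log-concave. Write $F=\lip h$, which is Borel and locally bounded.

We first remove the tails of $P$. For any $x_0\in\cX$, convexity gives
\[
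\int_\cX e^{-(\psi(x)+\psi(x_0))/2}dx\le\int_\cX e^{-\psi((x+x_0)/2)}dx\le2^d.
\]
So $\psi_0=\inf\psi$ is finite, and $\E_Pe^{(\psi-\psi_0)/2}\le2^d$. By Markov's inequality, the open convex set $\{\psi<\psi_0+D\}$ has probability at least $1-\epsilon/4$. Choose a compact convex subset $\cK$ of it with $P(\cK)\ge1-\epsilon/2$, and let $\mu=P(\cdot\mid\cK)$. Then $\psi$ oscillates by at most $D$ on $\cK$, the model is Lipschitz on $\cK$, and $\mu(F^q)\le2L^q$. Here $\mu(f)$ denotes $\int f\,d\mu$. It suffices to find a set $S$ satisfying~\eqref{eq:if} with $\mu(S)\ge1-\epsilon/2$.

For probability measures on $\cK$, define the pseudometric
\[
\rho(\nu,\nu')=\sup\big\{|\nu(\phi\circ h)-\nu'(\phi\circ h)|:\ \phi:\cY\to\R\text{ is $1$-Lipschitz}\big\}.
\]
Note that $\rho(\delta_x,\delta_y)=d_\cY(h(x),h(y))$. Let $X\sim\mu$ and $\theta_t=tX+B_t$. The process
\[
F_t=\mu_{t,\theta_t}(F)
\]
is the martingale of conditional expectations of $F(X)$. We need two auxiliary lemmas.

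\begin{lemma}\label{lem:overlap}
Let $\nu,\nu'$ be $t$-strongly log-concave probability measures on $\cK$ at total variation distance at most $1/2$. Then $\rho(\nu,\nu')\le3t^{-1/2}(\nu(F)+\nu'(F))$.
\end{lemma}

\begin{proof}
By Caffarelli's theorem~\cite{caff}, $\nu$ is the image of the standard Gaussian under a $t^{-1/2}$-Lipschitz map. The standard Gaussian satisfies $\E|f-\E f|\le\sqrt{\pi/2}\,\E|\nabla f|$ for Lipschitz $f$~\cite{pisier}. Hence, for $f=\phi\circ h$,
\[
\nu(|f-\nu(f)|)\le\tfrac32\,t^{-1/2}\nu(F),
\]
and likewise for $\nu'$. Now integrate $|\nu(f)-\nu'(f)|\le|f-\nu(f)|+|f-\nu'(f)|$ against $\min(\nu,\nu')$, which has mass at least $1/2$.
\end{proof}

The next lemma is a crude bound, polynomial in $D$. We will use it only at scales much finer than the distance between the two individuals being compared.

\begin{lemma}\label{lem:end}
Fix $x\in\cK$ and $t>0$, and condition on $X=x$. There is a random variable $\Xi\ge0$ with $\E\,\Xi\le CD^3$ such that, almost surely,
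\[
\rho(\delta_x,\mu_{t,\theta_t})\le\Xi\,t^{-1/2}\sup_uF_u.
\]
\end{lemma}

\begin{proof}
Let $\nu(u,z)=\mu_{u,ux+z}$, so that $\mu_{u,\theta_u}=\nu(u,B_u)$. Its density on $\cK$ is proportional to
\[
\exp\big(-\psi(y)+\langle z,y-x\rangle-u|y-x|^2/2\big).
\]
Comparing the mode $y^*$ with $x$ gives $u|y^*-x|^2/2-|z||y^*-x|\le D$. Along each ray from $y^*$, the density is $e^{-u|y-y^*|^2/2}$ times a nonincreasing function. So the second moment about $y^*$ is at most $d/u$. Together these give
\begin{equation}\label{eq:moment}
\int|y-x|^2\,d\nu(u,z)\le C\big(D/u+|z|^2/u^2\big).
\end{equation}

Consider first the times $u\in[1,4]$. Let $H$ be the $\frac13$-H\"older seminorm of $B$ on $[0,4]$, and let $R=H+\sqrt D$. Since $H^2$ is at most the sum of the squared seminorms of the $d$ coordinates, $\E R^6\le CD^3$.

Take $u<u'$ in $[1,4]$ with $u'-u=\delta\le1$, and interpolate linearly between the parameters $(u,B_u)$ and $(u',B_{u'})$. By~\eqref{eq:moment}, every intermediate measure has second moment at most $CR^2$ about $x$. The derivative of the log-density along the interpolation is the centered version of
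\[
\langle B_{u'}-B_u,y-x\rangle-\delta|y-x|^2/2.
\]
Hence the total variation distance between $\nu(u,B_u)$ and $\nu(u',B_{u'})$ is at most $CR^2\delta^{1/3}$. Divide $[1,4]$ into $\lceil CR^6\rceil$ equal steps and apply Lemma~\ref{lem:overlap} to each. This gives
\[
\rho\big(\nu(1,B_1),\nu(4,B_4)\big)\le CR^6\sup_uF_u.
\]

The oscillation of $\psi$ is unchanged by dilations of space. So, by Brownian scaling, the corresponding bound on $[4^kt,4^{k+1}t]$ is $CR_k^6(4^kt)^{-1/2}\sup_uF_u$, where $R_k$ has the law of $R$. Finally, $\rho(\delta_x,\nu(u,B_u))\to0$ almost surely as $u\to\infty$, by~\eqref{eq:moment} and because $h$ is Lipschitz on $\cK$. Take $\Xi=C\sum_{k\ge0}2^{-k}R_k^6$.
\end{proof}

\paragraph{Step 1: Parameters and a first exceptional set.}
Let $J$ be the least integer such that $T=4^J-1\ge C_0D^6$, where $C_0$ is a sufficiently large absolute constant. Set
\[
K=eC_1\log^4T,\qquad N=\lceil K\sqrt T\rceil,\qquad
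\lambda_0=L\Big(\frac{4(100+4J)}{\epsilon}\Big)^{1/q}.
\]
For large $C_0$ we have $T\ge121d$, $N\le T$ and $N+1\le2K\sqrt T$. Define
\[
G=\Big\{x\in\cK:\ \Pr\big(\sup_tF_t>\lambda_0\mid X=x\big)\le0.01\Big\}.
\]
Doob's and Markov's inequalities give
\begin{equation}\label{eq:G}
\mu(\cK\setminus G)\le100\,\mu(F^q)/\lambda_0^q.
\end{equation}
The function $a(t)=\E(F_t/\lambda_0-1)_+$ is nondecreasing, and $0\le a(t)\le\mu(F^q)/\lambda_0^q$.

For $r>0$, let
\[
\mathcal V_r=\big\{(x,y)\in\cK^2:\ |x-y|<r,\ \ d_\cY(h(x),h(y))>26K\lambda_0r\big\}
\]
be the set of violations at scale $r$.

\paragraph{Step 2: Matchings of violating pairs are small.}
Let $\pi$ be a symmetric measure on $\mathcal V_r$ whose marginal is at most $\mu|_G$, and write $|\pi|$ for its mass. We claim that
\begin{equation}\label{eq:claim}
|\pi|\le4\big(a(4^Jr^{-2})-a(r^{-2})\big).
\end{equation}
Dividing input and output distances by $r$ leaves $F$ and $G$ unchanged, and rescales the time in $F_t$ by $r^2$. So we may take $r=1$.

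We localize by conditioning on $\theta_1=w$. Let $\gamma$ be the standard Gaussian density, and let $\bar\gamma=\mu*\gamma$ be the density of $\theta_1$. Let $\mathcal W=\{w:\mu_{1,w}(F)\le\lambda_0\}$. For $w\in\mathcal W$, define
\[
\pi_w(dx,dy)=\frac{\min\{\gamma(w-x),\gamma(w-y)\}}{2\bar\gamma(w)}\,
\mathbf 1\big\{|w-x|,|w-y|\le\sqrt T\big\}\,\pi(dx,dy),
\]
and let $m_w=|\pi_w|$. This measure is symmetric, and its marginal is at most $\mu_{1,w}/2$.

For $x,y\in G$ with $|x-y|<1$, the minimum of the two Gaussian densities has integral at least $1-1/\sqrt{2\pi}>0.6$. Requiring $|w-x|\le10\sqrt d$, which makes the indicator equal to one, removes at most $0.01$. Requiring $w\in\mathcal W$ removes at most another $0.01$, since $x\in G$. Thus
\begin{equation}\label{eq:mass}
\int_{\mathcal W}m_w\,\bar\gamma(w)\,dw\ge0.29\,|\pi|.
\end{equation}

Fix $w\in\mathcal W$ with $m_w>0$, and apply Theorem~\ref{thm:interp} to $\mu_{1,w}$ and $\pi_w$. Denote the resulting random pair by $(X',Y')$, and put
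\[
\nu_k=\mu_{1+T,\,w+\Theta_{k/N}},\qquad k=0,\dots,N.
\]
Consider the following three events:
\begin{itemize}
\item[(i)] $|\Theta_{k/N}-\Theta_{(k-1)/N}|\le\sqrt T$ for $k=1,\dots,N$;
\item[(ii)] $\sum_{k=0}^N(\nu_k(F)/\lambda_0-1)_+\le N+1$;
\item[(iii)] $\rho(\delta_{X'},\nu_0)\le\lambda_0$ and $\rho(\delta_{Y'},\nu_N)\le\lambda_0$.
\end{itemize}

These events cannot all occur. Indeed, the log-partition function of the family $\mu_{1+T,\theta}$ has Hessian at most $\Id/(1+T)$. Under (i), consecutive measures $\nu_k$ therefore have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under (ii), $\sum_k\nu_k(F)\le2(N+1)\lambda_0$. Lemma~\ref{lem:overlap} and (iii) would then give
\[
d_\cY(h(X'),h(Y'))\le2\lambda_0+\frac6{\sqrt T}\sum_{k=0}^N\nu_k(F)\le26K\lambda_0,
\]
contradicting $(X',Y')\in\mathcal V_1$.

We bound the three failure probabilities. By Part 3 of Theorem~\ref{thm:interp}, each increment in (i) has $L^p$ norm at most $\sqrt T/e$. So (i) fails with probability at most $Ne^{-p}\le0.01$.

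By Part 2, $m_w\Law(w+\Theta_s)$ is at most the law of $\theta_{1+T}$ given $\theta_1=w$. By Markov's inequality, (ii) fails with probability at most $E(w)/m_w$, where
\[
E(w)=\E\big[(F_{1+T}/\lambda_0-1)_+\mid\theta_1=w\big].
\]

By Part 1 and the symmetry of $\pi_w$, (iii) fails with probability at most $2m_w^{-1}\int\chi(x,w)\,\pi_w(dx,dy)$, where
\[
\chi(x,w)=\Pr\big(\rho(\delta_x,\mu_{1+T,\,w+Tx+B_T})>\lambda_0\big).
\]
The three failure probabilities sum to at least one. Hence, for all $w\in\mathcal W$,
\begin{equation}\label{eq:perw}
0.99\,m_w\le E(w)+2\int\chi(x,w)\,\pi_w(dx,dy).
\end{equation}

We integrate~\eqref{eq:perw} against $\bar\gamma$ over $\mathcal W$. The function $E(w)-(\mu_{1,w}(F)/\lambda_0-1)_+$ is nonnegative everywhere by Jensen's inequality, and it equals $E(w)$ on $\mathcal W$. So
\[
\int_{\mathcal W}E(w)\,\bar\gamma(w)\,dw\le a(1+T)-a(1).
\]
For $x\in G$, Lemma~\ref{lem:end} and the choice of $T$ give
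\[
\int\chi(x,w)\gamma(w-x)\,dw
=\Pr\big(\rho(\delta_x,\mu_{1+T,\theta_{1+T}})>\lambda_0\mid X=x\big)
\le0.01+\Pr\big(\Xi>\sqrt T\big)\le0.02.
\]
Since $2\bar\gamma(w)\pi_w\le\gamma(w-x)\pi$, the last term of~\eqref{eq:perw} integrates to at most $0.02\,|\pi|$. Using~\eqref{eq:mass}, we obtain
\[
(0.99\cdot0.29-0.02)\,|\pi|\le a(4^J)-a(1),
\]
which implies~\eqref{eq:claim}.

\paragraph{Step 3: From matchings to exceptional sets.}
The set $\mathcal V_r$ is symmetric, relatively open, and disjoint from the diagonal. So it is a countable union of Borel rectangles $U_i\times U_i'$ with $U_i\cap U_i'=\emptyset$. We build a matching greedily, starting with the unused mass $\mu'=\mu|_G$. At stage $i$, if $\mu'(U_i)$ and $\mu'(U_i')$ are both positive, add the measure
\[
\frac{\mu'|_{U_i}\otimes\mu'|_{U_i'}}{\max\{\mu'(U_i),\mu'(U_i')\}}
\]
and its transpose to the matching. Subtract the marginal of the added mass from $\mu'$.

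After stage $i$, one of $U_i,U_i'$ has no unused mass. Let $O_r$ be the union of these exhausted sets. Every pair in $\mathcal V_r$ has an endpoint in $O_r$. The marginal of the final matching is at most $\mu|_G$, with equality on $O_r$. By~\eqref{eq:claim},
\begin{equation}\label{eq:cover}
\mu(G\cap O_r)\le4\big(a(4^Jr^{-2})-a(r^{-2})\big).
\end{equation}

\paragraph{Step 4: Summing over scales.}
Let $S=G\setminus\bigcup_{j\in\mathbb Z}O_{2^j}$. When we sum~\eqref{eq:cover} over $r=2^j$, each increment $a(4^{i+1})-a(4^i)$ appears $J$ times. Together with~\eqref{eq:G}, this gives
\[
\mu(\cK\setminus S)\le(100+4J)\,\frac{\mu(F^q)}{\lambda_0^q}\le\frac\epsilon2.
\]
For distinct $x,y\in S$, choose $r=2^j$ with $r/2\le|x-y|<r$. Then $(x,y)\notin\mathcal V_r$, so
\[
d_\cY(h(x),h(y))\le26K\lambda_0r\le52K\lambda_0\,|x-y|.
\]
Since $J=O(\log D)$ and $K=O(\log^4D)$, we have $52K\lambda_0\le CL\epsilon^{-1/q}(\log D)^{4+1/q}$. \qed

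\end{document}
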